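# Optimal Linear Dimension Reduction Preserving a Function of the 1-Norm on a Given Point Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casey showed that a Cauchy matrix with polylogarithmically many rows preserves a concave function of the 1-norm on $N$ points, except for pairs that are too close. We ask how many rows are needed for all pairs when the linear map may depend on the points. For Casey's target metric, the answer is $\Theta(\sqrt N)$. A truncated Cauchy matrix attains this dimension, and no other sum of increasing coordinate metrics does better. If the target may carry any F-norm, the answer is $N^{1/3}$ up to a factor $\ln N$, and the embedding can be made exactly isometric. Both results extend to other functions and other $p$-norms. In particular, for $1\le q<p<2$, the optimal dimension for embedding $N$ points of $\ell_p$ linearly into $\ell_q$ is $\Theta(N^{q/p})$.

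**Keywords:** dimension reduction, metric preserving function, Cauchy projections, stable distributions, F-norms.

## 1. Introduction

By the Johnson-Lindenstrauss lemma [11], any set $P$ of $N$ points in Euclidean space admits a linear map to $O(\epsilon^{-2}\ln N)$ dimensions that preserves its distances up to factors $1\pm\epsilon$. There is no such lemma for the 1-norm. Charikar and Sahai [6] rule it out for linear maps, and Brinkman and Charikar [4] for all maps. Indyk [10] and Li, Hastie, and Church [15] recover 1-norm distances from a few Cauchy projections, but their estimators are not metrics.

Casey [5] obtains a metric on the target by preserving a function of the distance instead. He sets
$$
\rho_0(x,y):=\frac1k\sum_{i=1}^k\xi_0(|x_i-y_i|)\quad\text{with}\quad \xi_0(t):=\ln(1+\sqrt t)+\tfrac12\ln(1+t).
$$
For a standard Cauchy variable $X$, his formula for $\mathbb E\,\xi_0(t|X|)$ simplifies to
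$$
\mu_0(t):=\ln(1+\sqrt{2t}+t).
$$
If $F$ has $k=O(\epsilon^{-2}\ln^2N)$ rows of iid Cauchy entries, he shows that with high probability
$$
(1-\epsilon)\,\mu_0(\|x-y\|_1)\le\rho_0(Fx,Fy)\le(1+\epsilon)\,\mu_0(\|x-y\|_1)\tag{1.1}
$$
for the pairs in $P$ at distance at least $\epsilon^2/3$. For closer pairs he proves a lower bound and conjectures the upper bound.

The trouble with close pairs could come from the Cauchy matrix, from the metric $\rho_0$, or from linearity itself. To separate these, we first allow the matrix to be chosen after seeing $P$, and then the metric too. Given a norm, a function $\mu$, and a target distance $\rho$, we say $F$ has *distortion* at most $A$ on $P$ if, for some $a>0$,
$$
\mu(\|x-y\|)\le a\,\rho(Fx,Fy)\le A\,\mu(\|x-y\|)\quad\text{for all }x,y\in P.
$$
The two main theorems concern $\mu_0$ and the 1-norm. Their constants $c,C>0$ are absolute.

**Theorem 1.1.**

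(a) *For every $N$-point set $P\subset\mathbb R^D$ and $\epsilon\in[1/N,1)$, some linear map satisfies (1.1) for all $x,y\in P$, provided $k\ge C\sqrt N/\epsilon^2$.*

(b) *For all $N$ and $k$, there is an $N$-point set on which every linear map to $(\mathbb R^k,\rho_0)$ has distortion at least $cN^{1/4}/\sqrt k$. The same holds for every target distance $\sum_i\xi_i(|x_i-y_i|)$ with the $\xi_i$ increasing, subadditive, and zero at zero.*

(c) *For fixed $\delta>0$, large $N$, and $N^\delta\le k\le\sqrt N$, distortion $O_\delta(N^{1/4}/\sqrt k)$ is attainable in $(\mathbb R^k,\rho_0)$ for every $N$-point set.*

Part (b) disproves the conjecture above, and it shows that no other choice of matrix repairs it.

A better metric does help. An *F-norm* on $\mathbb R^k$ is a continuous subadditive function $\phi\ge0$, vanishing only at $0$, with $\phi(az)\le\phi(z)$ for $|a|\le1$. It defines the translation invariant metric $\phi(x-y)$, of which $\rho_0$ is an example.

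**Theorem 1.2.**

(a) *For every $N$-point set $P\subset\mathbb R^D$ and $k\ge CN^{1/3}\ln N$, there are a linear map $F$ and an F-norm $\phi$ on $\mathbb R^k$ with*
$$
\phi(Fx-Fy)=\mu_0(\|x-y\|_1)\quad\text{for all }x,y\in P.
$$
*The same is true with any other norm in place of the 1-norm.*

(b) *For all $N$ and $k$, there is an $N$-point set on which every linear map to $\mathbb R^k$, with any F-norm, has distortion at least $cN^{1/4}/k^{3/4}$. Bounded distortion thus requires $k=\Omega(N^{1/3})$.*

Section 3 proves both theorems for more general functions and for $p$-norms.

The closest earlier work on maps chosen for the point set is by Lee, Mendel, and Naor [13], who treat $\mu(t)=t$ and normed targets. They show that linear maps to Hilbert space distort the Charikar-Sahai set in $\ell_p$ by $\Omega(N^{|1/p-1/2|})$. For $1<p<2$, a linear embedding into $\ell_1^k$ with bounded distortion therefore needs $k=\Omega(N^{2/p-1})$. In the other direction, embedding the whole span of $P$ gives $k=O(N)$; see Johnson and Schechtman [12] and Dai and Kosov [7]. Theorems 3.1 and 3.3 show that the right order is $N^{1/p}$, strictly between these bounds.

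Nonlinear maps behave differently. Bartal and Gottlieb [2] use them to preserve a bounded range of distances in logarithmic dimension, and the preprint [17] obtains dimension $N^{o(1)}$ in $\ell_p$ for $1<p<\infty$.

We leave two points open: the correct logarithmic factor in Theorem 1.2, and the optimal dependence on $\epsilon$ in Theorem 1.1.

## 2. Overview of the Proofs

Throughout, $N\ge2$ and "increasing" is meant weakly. For an increasing function $f\ge0$ on $[0,\infty)$ that vanishes exactly at $0$, put
$$
\Lambda_f(R):=\sup_{t>0}f(Rt)/f(t)\qquad(R\ge1).
$$
We call $f$ a *transform* if it is also continuous and concave. A transform is subadditive, and $\Lambda_f$ is submultiplicative with $\Lambda_f(R)\le R$. Its *index* is $\inf_{R>1}\ln\Lambda_f(R)/\ln R$. The function $\mu_0$ is a transform of index $1/2$ (Lemma A.3).

Let $V$ be the symmetric set of unit vectors $(x-y)/\|x-y\|$ for distinct $x,y\in P$, and let $E$ be its span. Then $|V|<N^2$ and $\dim E<N$.

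**The matrix.** Fix $1\le p<2$ and $0<q<p$, and use the $p$-norm on $\mathbb R^D$. Let $X$ have characteristic function $e^{-|t|^p}$, so that $p=1$ is the Cauchy case. Given $\xi$ with $\Lambda_\xi(R)\le bR^q$, set
$$
\rho(x,y):=\frac1k\sum_{i=1}^k\xi(|x_i-y_i|)\quad\text{and}\quad\mu(t):=\mathbb E\,\xi(t|X|).\tag{2.1}
$$
In this setting, constants may depend on $p,q,b$ and the parameter $\delta$ below. Because $\mathbb E|X|^q$ is finite, $c\xi\le\mu\le C\xi$. Hence
$$
c\min\{1,z^q\}\le\xi(tz)/\mu(t)\le C(1+z^q)\quad\text{for }t>0,\ z\ge0.\tag{2.2}
$$

A $k\times N$ Cauchy matrix typically has an entry of order $kN$. That entry alone inflates the $\rho_0$-length of a very short coordinate vector by about $\sqrt{N/k}$. We therefore remove large entries, with a cutoff adapted to $P$ in each column. Put
$$
w_j:=\max_{v\in V}|v_j|\le1,
$$
and discard the coordinates with $w_j=0$. Let $\mathbf X=(X_j)$ have iid entries distributed as $X$. For a level $M\ge N^\delta$, define
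$$
g'_j:=X_j\,\mathbb 1\{w_j|X_j|\le M\}\quad\text{and}\quad g:=g'\,\mathbb 1\Big\{\max_{v\in V}|\langle g',v\rangle|\le BM\Big\},
$$
where $B$ is a constant fixed in Lemma 4.1. The matrix $F_M$ has $k$ independent copies of $g$ as its rows.

Because $\sum_jw_j^p\le N$ (Lemma A.1), most rows are left unchanged once $M$ is a large multiple of $N^{1/p}$. No row contributes more than $O(M^q)$ times the mean, so about $N^{q/p}$ rows suffice. Bennett's inequality supplies a logarithm in the exponent that pays for the union bound. The weights are a finite-set version of Lewis's change of density [14]. Related weights appear in the analysis of oblivious sketches [16].

**The obstruction.** The Charikar-Sahai set consists of coordinate vectors and Hadamard vectors. We add a third family, of intermediate sparsity, and examine the rows of $F$ one at a time. A row dominated by a few entries is controlled by a single coordinate vector. Any other row is controlled by a constant fraction of the third family (Lemma 5.2). Adding these bounds shows that the images of the Hadamard vectors are too short.

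**The F-norm.** We take a Gaussian matrix and the largest F-norm for which no pair is expanded. We must then exclude shortcuts, which are cheap ways to write the image of one difference as a combination of the images of others. As in estimates for Gelfand widths [8, 9], we split such a combination into its largest terms and a tail. The vectors in $V$ need not be orthogonal, so we treat the tail by Maurey's empirical method [18].

The next section completes the proofs. The tail estimates are in Sections 4 and 5, the estimate on shortcuts is in Section 6, and the facts about weights and transforms are in Appendix A.

## 3. Finishing the Proofs

**Theorem 3.1 (Small Error).** *In the setting (2.1), let $\epsilon\in[1/N,1)$ and*
$$
k\ge C\,N^{q/p}\,\epsilon^{-\max\{2,\;p/(p-q)\}}.
$$
*For a suitable $M$, with probability at least $1-1/N$, all $x,y\in P$ satisfy*
$$
(1-\epsilon)\mu(\|x-y\|_p)\le\rho(F_Mx,F_My)\le(1+\epsilon)\mu(\|x-y\|_p).
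$$

*Proof.* Put $\kappa=\min\{q,p-q\}$ and $M=C_1N^{1/p}\epsilon^{-1/\kappa}$ with $C_1\ge1$, so we may take $\delta=1/2$. For a fixed pair, $\rho(F_Mx,F_My)/\mu(\|x-y\|_p)$ is the empirical mean $\bar Y$ of Lemma 4.2. By that lemma,
$$
|\mathbb EY-1|\le C\,C_1^{q-p}\epsilon^{(p-q)/\kappa}\le\epsilon/2
$$
when $C_1$ is large.

Now take $\Delta=\epsilon/2$ in (4.4). Since $\epsilon M^\kappa\ge N^{\kappa/p}$ and $\ln(2M)\le C\ln N$, the logarithm in the exponent is at least $c\ln N$. The pair therefore fails with probability at most $N^{-3}$ once $k\ge CM^q/\epsilon$. This is the stated condition, because $1+q/\kappa=\max\{2,p/(p-q)\}$. A union bound over the pairs finishes the proof. ∎

**Theorem 3.2 (Few Rows).** *In the setting (2.1), fix $\delta_0\in(0,1)$. If $N$ is large and $k\ge N^{\delta_0}$, then for a suitable $M$, with probability at least $1-1/N$, the distortion of $F_M$ is at most*
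$$
C\max\{1,\,N^{q/p}/k\}^{1-p/2}.
$$

*Proof.* Take $M=\min\{k^{1/q},N^{1/p}\}$ and $\delta=\delta_0/2$, and fix a pair with direction $v\in V$. We have $k\ge M^q$ and $\mathbb EY\le C$. So (4.4), with $\Delta$ a large constant, gives $\bar Y\le C$ except with probability $N^{-3}$.

Let $\theta=(M^p/N)^{1/p-1/2}$. By Lemmas 4.1(b) and 5.1, each row satisfies $|\langle g,v\rangle|\ge c_1\theta$ with probability at least $c_1/2$. By Chernoff's bound, at least $c_1k/4$ rows do so, except with probability $e^{-ck}\le N^{-3}$. In that case (2.2) gives $\bar Y\ge c\theta^q$.

There are fewer than $N^2/2$ pairs, so with probability at least $1-1/N$ the distortion is at most $C\theta^{-q}=C(N^{q/p}/M^q)^{1-p/2}$. ∎

**Theorem 3.3 (Lower Bound, Coordinatewise Targets).** *Let $1\le p<2$. Let $\mu$ be a transform of index $q>0$, or let $\mu(t)=t^q$ with $0<q\le2$. For all $N$ and $k$, there is an $N$-point set in $\ell_p$ with the following property. Suppose $\xi_1,\dots,\xi_k$ are increasing, vanish at $0$, and satisfy*
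$$
\xi_i(Rt)\le2R^2\xi_i(t)\quad\text{for }R\ge1.\tag{3.1}
$$
*Then for the target distance $\rho(x,y)=\sum_i\xi_i(|x_i-y_i|)$, every linear map has distortion at least*
$$
c\,(N^{q/p}/k)^{1-p/2},
$$
*where $c>0$ is absolute.*

*Remark.* Condition (3.1) holds for all increasing subadditive functions and for the powers $t^q$ with $q\le2$.

*Proof.* It suffices to use at most $N$ points. Distortion is at least $1$, so we may assume $N$ is large. Let $n$ be the largest power of two with $(C_0+2)n+1\le N$, where $C_0$ comes from Lemma 5.2. For the same reason we may assume $k\le n^{q/p}$. Put
$$
L:=n/k^{p/q}\in[1,n].
$$
Choose $T>0$ such that
$$
\mu(T/R)\le2R^{-q}\mu(T)\quad\text{for }1\le R\le n.\tag{3.2}
$$
Any $T$ works for a power, and Lemma A.2(b) provides one for a transform. Set $\tau=Tn^{-1/p}$.

Let $h_1,\dots,h_n\in\{\pm1\}^n$ be the rows of a Hadamard matrix, and let $U$ be the list from Lemma 5.2. The point set is
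$$
P=\{0\}\cup\{\tau h_j\}_{j\le n}\cup\{\tau\sqrt L\,e_j\}_{j\le n}\cup\{2\tau\sqrt L\,u\}_{u\in U}.
$$
Suppose $F$ has distortion at most $A$. After rescaling the $\xi_i$,
$$
\mu(\|x\|_p)\le\rho(Fx,0)\le A\mu(\|x\|_p)\quad\text{for }x\in P.
$$

Let $f_i$ be the nonzero rows of $F$, and put $r_i=\|f_i\|_2$. By (3.1), $\xi_i(z)\le(1+2z^2/r^2)\xi_i(r)$ for all $z\ge0$ and $r>0$. The average of $\langle f_i,h_j\rangle^2$ over $j$ is $r_i^2$. Hence
$$
\mu(T)\le\frac1n\sum_j\rho(F(\tau h_j),0)\le3\sum_i\xi_i(\tau r_i).\tag{3.3}
$$

If $r_i\le\sqrt L\|f_i\|_\infty$, choose $j$ with $|f_{ij}|=\|f_i\|_\infty$. Then
$$
\xi_i(\tau r_i)\le\rho(F(\tau\sqrt L\,e_j),0)\le A\mu(\tau\sqrt L).
$$
For each of the other rows, Lemma 5.2 gives
$$
\xi_i(\tau r_i)\le\frac{16}{|U|}\sum_{u\in U}\xi_i\big(|\langle f_i,2\tau\sqrt L\,u\rangle|\big).
$$
Since $\|2\tau\sqrt L\,u\|_p\le64\,TL^{1/2-1/p}$, these other rows together contribute at most $16A\mu(64\,TL^{1/2-1/p})$ to the last sum in (3.3). Thus
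$$
\mu(T)\le3A\Big(k\,\mu\big(TL^{1/2}n^{-1/p}\big)+16\,\mu\big(64\,TL^{1/2-1/p}\big)\Big).
$$
Now use $\mu(64t)\le64^2\mu(t)$, the bound (3.2), and $k=(n/L)^{q/p}$. Each of the two terms is at most $CL^{q/2-q/p}\mu(T)$. Therefore
$$
A\ge cL^{q/p-q/2}=c\,(n^{q/p}/k)^{1-p/2},
$$
and $n$ is at least a constant multiple of $N$. ∎

Theorem 1.1 is the case $p=1$, $q=1/2$ of these three theorems, by Lemma A.3. Taking $\xi(t)=t^q$ instead gives the dimension $\Theta(N^{q/p})$ for linear embeddings from $\ell_p$ to $\ell_q$, at any fixed distortion greater than $1$.

More generally, suppose $\mu$ is any transform of index $q\in(0,p)$. By submultiplicativity, $\Lambda_\mu(R)=O(R^{q'})$ for every $q'>q$. We may thus apply Theorem 3.1 with $\xi=\mu$, and $\mathbb E\mu(t|X|)$ is within a fixed factor of $\mu(t)$. So the optimal dimension for coordinatewise targets, at any sufficiently large fixed distortion, is $N^{q/p+o(1)}$.

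We now turn to F-norms. Let $\|\cdot\|$ be any norm, and suppose $E$ carries a Euclidean norm $|\cdot|$ with
$$
|v|\le1\ \text{ for }v\in V\quad\text{and}\quad\|u\|\le d\,|u|\ \text{ for }u\in E.\tag{3.4}
$$
John's theorem always allows $d=\sqrt N$. For the $p$-norm we may take $d=N^{|1/p-1/2|}$, because an $m$-dimensional subspace of $L_p$ is within Banach-Mazur distance $m^{|1/p-1/2|}$ of Euclidean space [14].

**Theorem 3.4 (Upper Bound, F-Norms).** *Let $\mu$ be a transform and assume (3.4). If $s\ge1$ is an integer and $k\ge Cs\ln N$, there are a linear map $F$ and an F-norm $\phi$ on $\mathbb R^k$ with*
$$
\phi(Fx-Fy)\le\mu(\|x-y\|)\le A\,\phi(Fx-Fy)\quad\text{for all }x,y\in P,
$$
*where $C$ is absolute and*
$$
A=\max\Big\{1,\ \Lambda_\mu(2)-1+\frac{3\Lambda_\mu(d\sqrt s)}{s}\Big\}.
$$

*Remark.* For $\mu_0$ and $d=\sqrt N$, the second expression is $\sqrt2-1+3N^{1/4}s^{-3/4}$. It is less than $1$ for $s=\lceil9N^{1/3}\rceil$, which gives Theorem 1.2(a).

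*Proof.* Take $F$ from Lemma 6.1 and extend it linearly to $\mathbb R^D$. For $z\in F(E)$, define
$$
\phi(z):=\inf\Big\{\sum_i\mu(t_i)\ :\ z=\sum_it_iFv_i,\ t_i>0,\ v_i\in V\Big\},
$$
where the sums are finite. This function is subadditive, and $\phi(az)\le\phi(z)$ for $|a|\le1$. Since $\|Fv_i\|_2\le2$, we have $\phi(z)\ge\mu(\|z\|_2/2)$. Expanding $z$ in a basis chosen from $F(V)$ shows that $\phi(z)\to0$ as $z\to0$. So $\phi$ is an F-norm on $F(E)$. We extend it to $\mathbb R^k$ by adding the Euclidean norm on the orthogonal complement.

Write $x-y=tv$ with $t>0$ and $v\in V$. The one-term representation gives $\phi(tFv)\le\mu(t)$. For the other inequality, take any representation $tFv=\sum_it_iFv_i$, ordered so that $t_1\ge t_2\ge\cdots$. Put
$$
r:=tv-\sum_it_iv_i,\qquad m:=\sum_{i>s}t_i,\qquad S:=\sum_{i\ge2}\mu(t_i).
$$

We claim $s\,\mu(m/s)\le S$. This is clear if $m=0$. If $t_{s+1}\ge m/s$, it follows from the $s$ terms $i=2,\dots,s+1$. Otherwise $t_i<m/s$ for every $i>s$. Concavity then gives $\mu(t_i)\ge(st_i/m)\,\mu(m/s)$, and we sum over $i>s$.

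As $Fr=0$, Lemma 6.1 and (3.4) give $\|r\|\le3d\sqrt s\cdot(m/s)$. By the claim, $\mu(\|r\|)\le3\Lambda_\mu(d\sqrt s)\,S/s$. Finally $t\le\sum_it_i+\|r\|$, so Lemma A.2(a) yields
$$
\mu(t)\le\mu(t_1)+\Big(\Lambda_\mu(2)-1+\frac{3\Lambda_\mu(d\sqrt s)}s\Big)S\le A\sum_i\mu(t_i).
$$
Take the infimum over representations. ∎

**Theorem 3.5 (Lower Bound, F-Norms).** *Let $\mu$ be a transform, $1\le p\le\infty$, and $d=N^{|1/p-1/2|}$. For every $k$, there is an $N$-point set in $\ell_p$ on which every linear map to $\mathbb R^k$, with any F-norm, has distortion at least $c\,\Lambda_\mu(d\sqrt k)/k$. The constant $c>0$ is absolute.*

*Remark.* Thus Theorem 3.4 is sharp for every $\mu$ and $p$, up to a constant factor in the distortion and a factor $O(\ln N)$ in the dimension. The case $\mu=\mu_0$, $p=1$ is Theorem 1.2(b). The Euclidean step below is from [13].

*Proof.* We may assume $N\ge3$. Let $n$ be the largest power of two with $2n+1\le N$, and put $d_n=n^{|1/p-1/2|}\ge d/2$. Fix $t>0$.

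The standard basis and the normalized Hadamard basis of $\mathbb R^n$ are both orthonormal, and their $p$-norms differ by the factor $d_n$. Scale them by a common factor and name them $(x_j)$ and $(y_j)$, so that $\|x_j\|_p=t$ and $\|y_j\|_p=d_nt$. Let $P$ consist of $0$, the $x_j$, and the $\sqrt k\,y_j$.

Suppose $\mu(\|x\|_p)\le\phi(Fx)\le A\mu(\|x\|_p)$ on $P$. Let $\|\cdot\|_*$ be the norm on the range of $F$ whose unit ball is the convex hull of the $\pm Fx_j$. John's theorem gives a Euclidean norm with $|z|\le\|z\|_*\le\sqrt k|z|$. The two bases differ by an orthogonal matrix, so
$$
\sum_j|Fy_j|^2=\sum_j|Fx_j|^2\le n.
$$
Hence some $z=F(\sqrt k\,y_l)$ has $\|z\|_*\le k$. By Carathéodory's theorem, $z=\sum_j\alpha_jFx_j$ with $\sum_j|\alpha_j|\le k$ and at most $k+1$ nonzero coefficients. Therefore
$$
\mu(d_n\sqrt k\,t)\le\phi(z)\le\sum_j\lceil|\alpha_j|\rceil\,\phi(Fx_j)\le3kA\,\mu(t).
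$$
It remains to choose $t$ with $\mu(d_n\sqrt k\,t)/\mu(t)\ge\frac12\Lambda_\mu(d_n\sqrt k)\ge\frac14\Lambda_\mu(d\sqrt k)$. ∎

## 4. Upper Tails

We use three standard tools. First, the density of $X$ lies between constant multiples of $(1+|x|)^{-1-p}$ [20]. So for $u>0$,
$$
\mathbb P\{|X|\ge u\}\le Cu^{-p}\quad\text{and}\quad\mathbb E X^2\mathbb 1\{|X|\le u\}\le Cu^{2-p},\tag{4.1}
$$
and the last expectation is at least $cu^{2-p}$ when $u\ge1$.

Second, let $W_i$ be independent and centered, with $|W_i|\le K$ and total variance at most $\sigma^2$. Bennett's inequality [3] implies
$$
\mathbb P\Big\{\Big|\sum_iW_i\Big|\ge u\Big\}\le2\exp\Big(-\frac u{2K}\ln\Big(1+\frac{uK}{\sigma^2}\Big)\Big).\tag{4.2}
$$

Third, for cutoffs $a_j\in[0,\infty]$, write $S_a=\sum_jv_jX_j\mathbb 1\{|X_j|\le a_j\}$. If $a_j\le a_j'$ for all $j$, then
$$
\mathbb P\{|S_a|\ge u\}\le2\,\mathbb P\{|S_{a'}|\ge u\}.\tag{4.3}
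$$
Indeed, changing the sign of each $X_j$ with $|X_j|>a_j$ preserves the law of $\mathbf X$, and $S_a$ is the average of $S_{a'}$ before and after the change.

**Lemma 4.1 (One Row).** *Let $M\ge N^\delta$, and let $c_1$ be the constant of Lemma 5.1. There is $B=B(p,\delta)\ge1$ for which the following hold.*

(a) *$\mathbb P\{|\langle g,v\rangle|\ge u\}\le Cu^{-p}$ for all $v\in V$ and $u>0$.*

(b) *$\mathbb P\{g\ne g'\}\le\frac12c_1M^{-p}$.*

(c) *$\mathbb P\{g\ne\mathbf X\}\le CN/M^p$.*

*Proof.* By stability, $\langle\mathbf X,v\rangle$ is distributed as $X$. Since $|\langle g,v\rangle|\le|\langle g',v\rangle|$, part (a) follows from (4.3) and (4.1).

For (b), the terms $v_jg'_j$ are independent, symmetric, and bounded by $M$. By (4.1) and Lemma A.1(a), their total variance is at most
$$
C\sum_jv_j^2(M/w_j)^{2-p}\le CM^{2-p}.
$$
So (4.2) and a union bound over $V$ give, for some $c=c(p)\le1$,
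$$
\mathbb P\{g\ne g'\}\le2N^2(1+cM^p)^{-B/2}\le2N^2(1+M^p)^{-cB/2}.
$$
As $1+M^p\ge\max\{2,N^\delta,M^p\}$, a large enough $B$ gives (b).

Part (c) follows from (b) and the bound $\mathbb P\{g'\ne\mathbf X\}\le C\sum_jw_j^p/M^p$, using Lemma A.1(b). ∎

**Lemma 4.2 (Many Rows).** *Fix $t>0$ and $v\in V$. Let $Y=\xi(t|\langle g,v\rangle|)/\mu(t)$, and let $\bar Y$ be the average of $k$ independent copies of $Y$. Then*
$$
\mathbb EY\le C\quad\text{and}\quad|\mathbb EY-1|\le C(N/M^p)^{1-q/p}.
$$
*With $\kappa=\min\{q,p-q\}$, every $\Delta>0$ satisfies*
$$
\mathbb P\{|\bar Y-\mathbb EY|\ge\Delta\}\le2\exp\Big(-\frac{ck\Delta}{M^q}\ln\Big(1+\frac{c\Delta M^\kappa}{\ln(2M)}\Big)\Big).\tag{4.4}
$$

*Proof.* Define $Y^0$ in the same way as $Y$, with $\mathbf X$ in place of $g$. Then $\mathbb EY^0=1$. By (2.2), (4.1), and Lemma 4.1(a), each of $Y$ and $Y^0$ exceeds $u$ with probability at most $Cu^{-p/q}$. The integral of either over an event of probability at most $\gamma$ is therefore at most
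$$
\int_0^\infty\min\{\gamma,Cu^{-p/q}\}\,du\le C\gamma^{1-q/p}.
$$
Apply this first to the whole space, and then to the event $\{g\ne\mathbf X\}$, off which $Y=Y^0$. This proves the first two claims.

By (2.2) and the definition of $g$, we have $0\le Y\le K:=CM^q$. Also,
$$
\mathbb EY^2\le\int_0^K2u\min\{1,Cu^{-p/q}\}\,du\le CM^{q-\kappa}\ln(2M),
$$
because $q-\kappa=\max\{0,2q-p\}$. Now apply (4.2). ∎

## 5. Lower Tails

Both lemmas in this section use the Paley-Zygmund inequality in the following form. Let $S$ be a sum of independent symmetric terms bounded by $K$, with variance $\sigma^2>0$. Then $\mathbb ES^4\le3\sigma^4+K^2\sigma^2$, so
$$
\mathbb P\{|S|\ge\sigma/2\}\ge\frac{9}{16\,(3+K^2/\sigma^2)}.\tag{5.1}
$$
In the first lemma the row is random and the point is fixed. In the second the roles are reversed.

**Lemma 5.1 (A Truncated Row).** *Let $1\le M^p\le N$ and $\theta=(M^p/N)^{1/p-1/2}$. There is $c_1=c_1(p)>0$ such that*
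$$
\mathbb P\{|\langle g',v\rangle|\ge c_1\theta\}\ge c_1\quad\text{for every }v\in V.
$$

*Proof.* By (4.3), it suffices to prove such a bound for $S_a$, with any cutoffs $a_j\le M/w_j$. Note that $M/w_j\ge1$. If some $|v_j|\ge\theta$, take that cutoff to be $1$ and the others to be $0$. Then $|S_a|\ge\theta/2$ whenever $1/2\le|X_j|\le1$.

Otherwise take $a_j=\min\{M/w_j,\ \theta/|v_j|\}\ge1$. The terms of $S_a$ are bounded by $\theta$, and its variance satisfies $\sigma^2\ge c\sum_jv_j^2a_j^{2-p}$. Let $J=\{j:a_j=M/w_j\}$, and let $v_J$ be the restriction of $v$ to $J$. If $\|v_J\|_p^p\ge1/2$, Lemma A.1(c) gives
$$
\sum_{j\in J}v_j^2a_j^{2-p}=M^{2-p}|v_J|_w^2\ge M^{2-p}N^{1-2/p}\|v_J\|_p^2\ge\theta^2/4.
$$
If not, then because $\theta\le1$,
$$
\sum_{j\notin J}v_j^2a_j^{2-p}=\theta^{2-p}\sum_{j\notin J}|v_j|^p\ge\theta^2/2.
$$
In both cases $\sigma\ge c\theta$, and (5.1) applies. ∎

**Lemma 5.2 (Test Vectors).** *There is an absolute integer $C_0$ with the following property. For $1\le L\le n$, there is a list $U$ of $C_0n$ vectors in $\{0,\pm1\}^n$, each with at most $32n/L$ nonzero entries, such that whenever $f\in\mathbb R^n$ has $\|f\|_2>\sqrt L\|f\|_\infty$,*
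$$
2\sqrt L\,|\langle f,u\rangle|\ge\|f\|_2\quad\text{for at least }|U|/16\text{ of the vectors }u\in U.
$$

*Proof.* Let $u$ have independent entries, equal to $1$ and $-1$ with probability $1/(2L)$ each and to $0$ otherwise. Then $\langle f,u\rangle$ has variance $\sigma^2=\|f\|_2^2/L$, and its terms are bounded by $\sigma$. By (5.1), the displayed inequality holds with probability at least $9/64$.

Replace $u$ by $0$ when it has more than $32n/L$ nonzero entries. By Markov's inequality, the probability is still at least $7/64$.

The set of $u$ satisfying the inequality is a disjoint union of two closed halfspaces. Halfspaces in $\mathbb R^n$ have VC dimension $n+1$. For an iid sample of size $m$, the largest difference between the empirical and true probabilities of a halfspace therefore has expectation at most $C\sqrt{(n+1)/m}$ [19, Section 8.3]. With $m=C_0n$, some sample makes this difference at most $1/64$. For that sample, the required fraction is at least $5/64$ for all $f$ simultaneously. ∎

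## 6. Shortcuts

**Lemma 6.1.** *Assume (3.4), and let $k\ge Cs\ln N$. There is a linear map $F:E\to\mathbb R^k$ with $\|Fv\|_2\le2$ on $V$ and with the following property. If $v,v_i\in V$ and $t,t_i>0$, and $r=tv-\sum_it_iv_i$ lies in the kernel of $F$, then*
$$
|r|\le\frac3{\sqrt s}\sum_{i>s}t_i.
$$

*Proof.* On a fixed subspace of dimension $l$, a suitably scaled Gaussian map satisfies
$$
|u|\le\|Fu\|_2\le2|u|\tag{6.1}
$$
except with probability $2\cdot36^le^{-ck}$ [1, Lemma 5.1]. At most $N^{2(2s+1)}$ subspaces are spanned by $2s+1$ or fewer elements of $V$. So some $F$ satisfies (6.1) on all of them.

Let $m=\sum_{i>s}t_i$. If $m=0$, then (6.1) applies to $r$ and gives $r=0$. Otherwise, draw $Z_1,\dots,Z_s$ independently, choosing $v_i$ with probability $t_i/m$ for $i>s$. Set
$$
W:=\sum_{i>s}t_iv_i-\frac ms\sum_{l=1}^sZ_l.
$$
This is a sum of $s$ independent centered vectors, so $\mathbb E|W|^2\le m^2/s$ and $\mathbb E\|FW\|_2^2\le4m^2/s$.

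The vector $r+W$ lies in the span of $v,v_1,\dots,v_s,Z_1,\dots,Z_s$. By (6.1) and $Fr=0$,
$$
|r|\le|r+W|+|W|\le\|FW\|_2+|W|.
$$
Taking expectations gives $|r|\le3m/\sqrt s$. ∎

## Appendix A. Weights and Transforms

**Lemma A.1.** *For $1\le p<2$ and the weights $w_j$ of Section 2, put $|u|_w^2:=\sum_jw_j^{p-2}u_j^2$. Then*

(a) *$|v|_w\le1$ for $v\in V$;*

(b) *$\sum_jw_j^p\le N$;*

(c) *$\|u\|_p\le N^{1/p-1/2}|u|_w$ for every vector $u$ on the retained coordinates.*

*Proof.* Part (a) holds because $|v_j|\le w_j$ implies $w_j^{p-2}v_j^2\le|v_j|^p$.

For (b), let $(u^l)$ be a basis of $E$ that is orthonormal for $|\cdot|_w$. By (a) and Cauchy-Schwarz, $w_j^2=\max_{v\in V}v_j^2\le\sum_l(u^l_j)^2$. Multiplying by $w_j^{p-2}$ and summing over $j$ gives $\sum_jw_j^p\le\dim E$.

For (c), Hölder's inequality gives $\sum_j|u_j|^p\le|u|_w^p\,(\sum_jw_j^p)^{1-p/2}$. ∎

**Lemma A.2.** *Let $\mu$ be a transform.*

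(a) *If $t_1\ge t_2\ge\cdots\ge t_l>0$, then*
$$
\mu\Big(\sum_it_i\Big)\le\mu(t_1)+(\Lambda_\mu(2)-1)\sum_{i\ge2}\mu(t_i).
$$

(b) *If $\mu$ has index $q>0$, then for every $n$ some $T>0$ satisfies (3.2).*

*Proof.* For $x\ge y>0$, concavity gives
$$
\mu(x+y)-\mu(x)\le\mu(2y)-\mu(y)\le(\Lambda_\mu(2)-1)\mu(y).
$$
Adding the $t_i$ one at a time proves (a).

For (b), choose $q'\in(0,q)$ with $n^{q-q'}\le2$, and put $\psi(x)=\ln\mu(e^x)-q'x$. Then $\psi(y)-\psi(x)\le y-x$ for $y\ge x$. Since $\Lambda_\mu(R)\ge R^q$ for all $R$, there are $x_0<x_1$ with $\psi(x_1)-\psi(x_0)\ge\ln n$.

Let $x^*$ maximize $\psi$ on $[x_0,x_1]$. Then $x^*-x_0\ge\ln n$, so $\psi(x^*-\ln R)\le\psi(x^*)$ for $1\le R\le n$. With $T=e^{x^*}$, this says $\mu(T/R)\le R^{-q'}\mu(T)\le2R^{-q}\mu(T)$. ∎

**Lemma A.3.** *We have $\Lambda_{\xi_0}(R)\le2\sqrt R$. The function $\mu_0$ is a transform with $\Lambda_{\mu_0}(R)=\sqrt R$.*

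*Proof.* The first claim follows from $\ln(1+\sqrt t)\le\xi_0(t)\le2\ln(1+\sqrt t)$ and the concavity of $\ln(1+z)$.

For the second, write $\mu_0(t)=f(\sqrt t)$ with $f(z)=\ln(1+\sqrt2z+z^2)$. Then $f$ is increasing, $f(0)=0$, $f'(0)=\sqrt2$, and
$$
f''(z)=-\frac{2\sqrt2z+2z^2}{(1+\sqrt2z+z^2)^2}\le0.
$$
So $\mu_0$ is concave and $\mu_0(Rt)/\mu_0(t)\le\sqrt R$. This ratio tends to $\sqrt R$ as $t\to0$. ∎
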